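\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theo]{Remark}

\newcommand{\RM}{\mathbb{R}}
\newcommand{\PM}{\mathbb{P}}
\newcommand{\QM}{\mathbb{Q}}
\newcommand{\EM}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}_{z_0,\delta}}
\newcommand{\cUall}{\mathcal{U}^{\mathrm{all}}_{z_0,\delta}}
\newcommand{\cR}{\mathcal{R}_{z_0,\delta}}
\newcommand{\cRt}{\tilde{\mathcal{R}}_{z_0,\delta}}

\title{\bf A short proof of pointwise asymptotic efficiency in heteroscedastic regression models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Brua's theorem that a local average attains the sharp minimax absolute error in heteroscedastic regression, for Gaussian or unknown noise. The upper bound is proved under the original hypotheses. The lower bound is false as printed. We give counterexamples and prove, by tests between two points, a corrected version which covers Brua's whole family of examples.
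\end{abstract}

\section{Introduction}

Suppose that the value $S(z_0)$ of a function at a fixed point $z_0\in]0;1[$ is to be recovered from the data
\begin{equation}\label{model}
y_k=S(x_k)+g(x_k,S)\xi_k,\qquad x_k=k/n,\quad 1\le k\le n.
\end{equation}
The $\xi_k$ are independent and identically distributed, with mean $0$ and variance $1$. The scale $g$ may depend on the whole function $S$.

Galtchouk and Pergamenshchikov (2006) introduced weak H\"older classes, over which the pointwise minimax risk has a computable constant. Brua (2007) applied their method to model (\ref{model}), and Arkoun and Pergamenchtchikov (2008) applied it to autoregression. Brua's theorem states that the constant is $\EM|\xi|/\sqrt2=1/\sqrt\pi$, where $\xi\sim\cN(0,1)$, and that the indicator kernel attains it. The lower bound there goes through an expansion of the likelihood ratio, its uniform integrability and Anderson's lemma. The upper bound for unknown noise uses truncation and a normal approximation for stopped martingales. For other losses the van Trees inequality offers a known shortcut: see Gill and Levit (1995) for the quadratic loss and Young (2026) for powers $p>1$.

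Our lower bound has three steps. We perturb a constant function by a plateau covering the whole window, so that the weak H\"older condition is trivially satisfied. We freeze the variances by Pinsker's inequality. We then add up the errors of tests between two Gaussian laws. This last step is the method of Ziv and Zakai (1969) and Chazan, Zakai and Ziv (1975); see Bell et al.\ (1997) and Tsang (2023) for general losses. We prove the case we need in full. For the upper bound we apply Lyapunov's central limit theorem along a worst sequence of models, so no uniform limit theorem is required.

The printed lower bound cannot be proved literally, because it is false. Two changes are made here. First, the weak H\"older condition is imposed at the bandwidth of the estimator. This is how Brua's proof uses it, and how Arkoun and Pergamenchtchikov define it. Second, when the bound is claimed for one fixed $g$, a condition must prevent the scale from giving extra information about $S(z_0)$. Our condition follows from Brua's hypotheses for every functional of the general form proposed in that paper. It is not needed if the risk includes a supremum over the unknown $g$. The upper bounds need neither change.

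Section 2 sets out the classes and the assumptions. The results are stated in section 3 for Gaussian noise and in section 4 for unknown noise, and they are proved in section 5. Appendix A, on which those proofs do not depend, treats Brua's examples and the counterexamples.

\section{Statement of the problem}

Fix $\beta\in]1;2]$ and let $\mathcal H(\beta)$ be the set of functions in $C^1=C^1([0;1],\RM)$ whose derivative is H\"older continuous of order $\beta-1$. We write $\|\cdot\|$ for the supremum norm and $\|\cdot\|_2$ for the norm of $L^2[0;1]$. Put
$$h=n^{-1/(2\beta+1)},\qquad \varphi_n=n^{\beta/(2\beta+1)},\qquad W=\{k:|x_k-z_0|\le h\},\qquad q_n=\#W.$$
Then
$$nh=\varphi_n^2,\qquad h^\beta=\varphi_n^{-1},\qquad \varphi_nh\to\infty,\qquad q_n/\varphi_n^2\to2.$$
For $0<w\le\min(z_0,1-z_0)$ let
$$\Omega_w(S)=\int_{-1}^1\big(S(z_0+wv)-S(z_0)\big)\,dv.$$
For $\delta\in]0;1[$ and large $n$, the weak H\"older class is
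\begin{equation}\label{class}
\cU=\big\{S\in\mathcal H(\beta):\ \|S'\|\le\delta^{-1},\ |\Omega_h(S)|\le\delta h^\beta\big\}.
\end{equation}
The definition printed in Brua (2007) requires $|\Omega_w(S)|\le\delta w^\beta$ for every $w$. We denote that smaller class by $\cUall$.

Brua's assumptions on $g:[0;1]\times C^1\to]0;\infty[$ are the following.
\begin{itemize}
\item[(A1)] With $s_n^2(S)=q_n^{-1}\sum_{k\in W}g^2(x_k,S)$, one has $s_n(S)-g(z_0,S)\to0$ uniformly on the weak H\"older class, for each $\delta$.
\item[(A2)] $0<g_\star\le g(x,S)\le g^\star<\infty$ for all $x$ and $S$.
\item[(A3)] For each $S\in C^1$ there are linear forms $L_{x,S}$ with $|L_{x,S}(f)|\le C_S\|f\|$ such that
$$\sup_x|g(x,S+f)-g(x,S)-L_{x,S}(f)|=o(\|f\|)\quad\text{as }\|f\|\to0.$$
\end{itemize}
In the lower bound we replace (A1) and (A3) by a condition near constant functions.
\begin{itemize}
\item[(B)] For every $\eta>0$ there are $c\in\RM$ and $r>0$ such that $g(\cdot,c)$ is continuous at $z_0$ and
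\begin{equation}\label{flat}
|g(x,c+f)-g(x,c)|\le\eta\,\big(|f(x)|+\|f\|_2\big),\qquad 0\le x\le1,
\end{equation}
whenever $f\in C^1$ vanishes outside $[z_0-r;z_0+r]$ and $\|f\|\le r$.
\end{itemize}
Conditions of the same kind appear, for the integrated quadratic risk, as $\mathbf H_3$ and $\mathbf H_4$ in Galtchouk and Pergamenshchikov (2010).

\begin{remark}
Condition (B) plainly holds if $g$ does not depend on $S$ and is continuous at $z_0$. The general example of Brua (2007, Remark 2.2) has the form
\begin{equation}\label{family}
g^2(x,S)=G(x,S(x))+\int_0^1V(S(t))\,dt,
\end{equation}
where $G$ and $V$ are nonnegative and differentiable and $V'$ is bounded. For all such functionals, (B) follows from (A2) and (A3); see lemma \ref{examples}.
\end{remark}

When the $\xi_k$ are standard Gaussian, the risk of an estimator $\tilde S$ of $S(z_0)$ is
$$\cR(\tilde S)=\sup_{S\in\cU}\varphi_n\,\frac{\EM_S|\tilde S-S(z_0)|}{g(z_0,S)}.$$

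\section{Lower and upper bounds}

Taken together, the next two theorems express the asymptotic efficiency of the local average
$$\hat S_n=\frac1{q_n}\sum_{k\in W}y_k.$$
Throughout, $\xi\sim\cN(0,1)$ and $\inf_{\tilde S}$ runs over all measurable functions of the data.

\begin{theo}\label{lower}
Assume {\rm(A2)} and {\rm(B)}. Then, for every $\delta\in]0;1[$,
$$\liminf_{n\to\infty}\inf_{\tilde S}\cR(\tilde S)\ge\frac{\EM|\xi|}{\sqrt2}.$$
\end{theo}

\begin{theo}\label{upper}
Assume {\rm(A1)} and {\rm(A2)}. Then
$$\limsup_{\delta\to0}\limsup_{n\to\infty}\cR(\hat S_n)\le\frac{\EM|\xi|}{\sqrt2}.$$
The same holds if $\cUall$ replaces $\cU$ in {\rm(A1)} and in the risk.
\end{theo}

\begin{remark}
Even under (A1)--(A3), theorem \ref{lower} becomes false if $\cU$ is replaced by $\cUall$, or if either of the two requirements in (B) is deleted; see lemma \ref{counter}. We do not claim that (B) is necessary for each individual $g$.

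One may also treat $g$ as unknown by maximizing the risk over all $g$ satisfying (A1)--(A3). The lower bound then holds with no further condition, since theorem \ref{lower} applies to a constant $g$.
\end{remark}

\section{Case of unknown noise distribution}

Let $\mathcal P_{\varepsilon,L}$ be the set of densities with mean $0$, variance $1$ and absolute moment of order $2+\varepsilon$ at most $L$. Here $\varepsilon>0$ and $L\ge\EM|\xi|^{2+\varepsilon}$. When the density $p$ of the $\xi_k$ is only known to lie in this set, the risk becomes
$$\cRt(\tilde S)=\sup_{p\in\mathcal P_{\varepsilon,L}}\ \sup_{S\in\cU}\varphi_n\,\frac{\EM_{S,p}|\tilde S-S(z_0)|}{g(z_0,S)}.$$
The constant and the efficient estimator are unchanged.

\begin{theo}\label{lowerbis}
Assume {\rm(A2)} and {\rm(B)}. Then, for every $\delta\in]0;1[$,
$$\liminf_{n\to\infty}\inf_{\tilde S}\cRt(\tilde S)\ge\frac{\EM|\xi|}{\sqrt2}.$$
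\end{theo}

\begin{theo}\label{upperbis}
Assume {\rm(A1)} and {\rm(A2)}. Then
$$\limsup_{\delta\to0}\limsup_{n\to\infty}\cRt(\hat S_n)\le\frac{\EM|\xi|}{\sqrt2}.$$
The same holds if $\cUall$ replaces $\cU$ in {\rm(A1)} and in the risk.
\end{theo}

\section{Proof of the theorems}

\subsection{Proof of theorem \ref{lower}}

\emph{The plateau.} Fix $b>0$ and $\eta\in]0;1[$. Take $c$ and $r$ from (B) and put $\gamma=g(z_0,c)$. Choose a smooth function $\chi$ with $\mathbb I_{[-1;1]}\le\chi\le\mathbb I_{[-1-\eta;1+\eta]}$, so that $\sigma^2=\int\chi^2$ lies in $[2;2+2\eta]$. Define
$$f_n(x)=\frac{\gamma}{\varphi_n}\,\chi\Big(\frac{x-z_0}h\Big),\qquad S_u=c+uf_n,\qquad |u|\le b.$$
Each $S_u$ is constant on $[z_0-h;z_0+h]$, so $\Omega_h(S_u)=0$. Also $\|S_u'\|\le b\gamma\|\chi'\|/(\varphi_nh)\to0$. Hence, for large $n$ and all $|u|\le b$, we have $S_u\in\cU$ and (\ref{flat}) applies to $uf_n$. In particular $g(z_0,S_u)\to\gamma$ uniformly in $u$. Since $\varphi_n^2=nh$, Riemann sums and the continuity of $g(\cdot,c)$ at $z_0$ give
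\begin{equation}\label{sums}
n\|f_n\|_2^2\to\gamma^2\sigma^2,\qquad \sum_{k=1}^nf_n^2(x_k)\to\gamma^2\sigma^2,\qquad
\sigma_n^2:=\sum_{k=1}^n\frac{f_n^2(x_k)}{g^2(x_k,c)}\to\sigma^2.
\end{equation}
Let $\PM_u$ be the law of the data when $S=S_u$. Given $\tilde S$, put $T=\varphi_n(\tilde S-c)/\gamma$. Then $\varphi_n|\tilde S-S_u(z_0)|=\gamma|T-u|$, so
\begin{equation}\label{tails}
\cR(\tilde S)\ge(1-o(1))\sup_{|u|\le b}\int_0^b\PM_u(|T-u|\ge t)\,dt,
\end{equation}
where $o(1)$ does not depend on $\tilde S$.

\medskip\noindent
\emph{Freezing the variances.} Let $\QM_u=\bigotimes_{k=1}^n\cN\big(S_u(x_k),g^2(x_k,c)\big)$. For $s,s_0\ge g_\star$, the inequality $\log x\le x-1$ bounds the Kullback--Leibler divergence of $\cN(m,s^2)$ from $\cN(m,s_0^2)$:
$$\frac12\Big(\frac{s^2}{s_0^2}-1+\log\frac{s_0^2}{s^2}\Big)\le\frac12\Big(\frac s{s_0}-\frac{s_0}s\Big)^2\le\frac{2(s-s_0)^2}{g_\star^2}.$$
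The divergence $K$ is additive over products, and Pinsker's inequality states that $|\PM(A)-\QM(A)|^2\le K(\PM,\QM)/2$ for every event $A$ (Tsybakov, 2009, Lemma 2.5). By (\ref{flat}),
$$|\PM_u(A)-\QM_u(A)|^2\le\frac{2\eta^2b^2}{g_\star^2}\Big(\sum_{k=1}^nf_n^2(x_k)+n\|f_n\|_2^2\Big).$$
Using (\ref{sums}) and $\gamma\sigma<2g^\star$, we obtain for large $n$, all $A$ and all $|u|\le b$
\begin{equation}\label{tv}
|\PM_u(A)-\QM_u(A)|\le4\eta b\,g^\star/g_\star.
\end{equation}

\medskip\noindent
\emph{Tests between two points.} Let $0<t<b$ and $|v|\le b-t$. After the $k$th coordinate is divided by $g(x_k,c)$, the laws $\QM_{v-t}$ and $\QM_{v+t}$ are Gaussian with identity covariance, and their centres are $2\sigma_nt$ apart. The minimum of their densities has integral $\PM(\xi>\sigma_nt)$ on each side of the bisecting hyperplane. Therefore
$$\QM_{v-t}(T\ge v)+\QM_{v+t}(T<v)\ge\PM(|\xi|>\sigma_nt).$$
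The event $\{|T-u|\ge t\}$ contains the disjoint events $\{T\ge u+t\}$ and $\{T<u-t\}$. Substituting $v=u+t$ for the first and $v=u-t$ for the second, we get
\begin{align*}
\int_{-b}^b\QM_u(|T-u|\ge t)\,du&\ge\int_{-b+t}^{b-t}\big(\QM_{v-t}(T\ge v)+\QM_{v+t}(T<v)\big)\,dv\\
&\ge2(b-t)\,\PM(|\xi|>\sigma_nt).
\end{align*}
Divide by $2b$ and integrate over $t\in]0;b[$. A supremum is at least an average, and $1-t/b<0$ for $t>b$, so
$$\sup_{|u|\le b}\int_0^b\QM_u(|T-u|\ge t)\,dt\ge\int_0^\infty\Big(1-\frac tb\Big)\PM(|\xi|>\sigma_nt)\,dt=\frac{\EM|\xi|}{\sigma_n}-\frac1{2b\sigma_n^2}.$$
With (\ref{sums}), (\ref{tails}) and (\ref{tv}), this yields
$$\liminf_{n\to\infty}\inf_{\tilde S}\cR(\tilde S)\ge\frac{\EM|\xi|}{\sqrt{2+2\eta}}-\frac1{4b}-4\eta b^2\,\frac{g^\star}{g_\star}.$$
Let $\eta\to0$, and then $b\to\infty$.\qed

\subsection{Proof of theorem \ref{upper}}

The argument is the same for both classes. With $D=S-S(z_0)$ we have
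\begin{equation}\label{split}
\hat S_n-S(z_0)=B_n+\frac{s_n(S)}{\sqrt{q_n}}\,\zeta_n,\qquad B_n=\frac1{q_n}\sum_{k\in W}D(x_k),\qquad \zeta_n=\sum_{k\in W}a_k\xi_k,
\end{equation}
where $a_k=g(x_k,S)/(s_n(S)\sqrt{q_n})$, so that $\sum_{k\in W}a_k^2=1$.

Let $n$ be large and let $I_k$ be the interval of length $1/n$ centred at $x_k$. Each of the $q_n\le3nh$ values $D(x_k)$ is within $1/(2n\delta)$ of $n\int_{I_k}D$. The union of the $I_k$, $k\in W$, differs from $[z_0-h;z_0+h]$ by a set of measure at most $1/n$, on which $|D|\le2h/\delta$. Thus
\begin{equation}\label{riemann}
\Big|\sum_{k\in W}D(x_k)-nh\,\Omega_h(S)\Big|\le\frac{4h}\delta,
\end{equation}
and consequently
\begin{equation}\label{bias}
\varphi_n|B_n|\le\frac{\delta\varphi_n^2+4h\varphi_n/\delta}{q_n}\longrightarrow\frac\delta2.
\end{equation}
By (A1) and (A2), $s_n(S)/g(z_0,S)\to1$ uniformly in $S$. Since $\EM|\zeta_n|\le1$, we conclude that
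\begin{equation}\label{master}
\varphi_n\,\frac{\EM|\hat S_n-S(z_0)|}{g(z_0,S)}\le\frac\delta{2g_\star}+\frac{\EM|\zeta_n|}{\sqrt2}+o(1),
\end{equation}
uniformly in $S$ and in the law of the noise. For Gaussian noise $\zeta_n\sim\cN(0,1)$, and the theorem follows.\qed

\subsection{Proof of theorem \ref{lowerbis}}

By the choice of $L$, Gaussian noise is admissible. Hence $\cRt\ge\cR$, and theorem \ref{lower} applies.\qed

\subsection{Proof of theorem \ref{upperbis}}\label{lastproof}

Fix $\delta$. For each $n$ choose a pair $(S_n,p_n)$ at which $\EM|\zeta_n|$ is within $1/n$ of its supremum. By (\ref{master}) it suffices to show that $\EM|\zeta_n|\to\EM|\xi|$ along this one sequence. The summands $a_k\xi_k$ are independent and centred, their variances add up to $1$, and
$$\sum_{k\in W}\EM|a_k\xi_k|^{2+\varepsilon}\le L\max_{k\in W}a_k^\varepsilon\le L\Big(\frac{g^\star}{g_\star\sqrt{q_n}}\Big)^{\varepsilon}\longrightarrow0.$$
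These are the hypotheses of Lyapunov's theorem for triangular arrays (Billingsley, 1995, Theorem 27.3), so $\zeta_n$ converges in law to $\xi$. As $\EM\zeta_n^2=1$, the sequence is uniformly integrable, and $\EM|\zeta_n|\to\EM|\xi|$.\qed

\appendix
\section{Appendix}

\begin{lemma}\label{examples}
A functional of the form (\ref{family}) which satisfies {\rm(A2)} and {\rm(A3)} also satisfies {\rm(B)}.
\end{lemma}

\begin{proof}
Fix $\eta>0$. By (A2) the function $G(z_0,\cdot)$ is bounded on $\RM$, so the mean value theorem provides $c$ with $|\partial_yG(z_0,c)|<2g_\star\eta$. The function $g(\cdot,c)=(G(\cdot,c)+V(c))^{1/2}$ is continuous.

Apply (A3) to constant increments $t$. Together with (A2), it shows that $(g^2(x,c+t)-g^2(x,c))/t$ converges uniformly in $x$ as $t\to0$. Subtracting $(V(c+t)-V(c))/t$, we see that the continuous functions
$$\Delta_t(x)=\big(G(x,c+t)-G(x,c)\big)/t$$
converge uniformly. Their limit $\partial_yG(\cdot,c)$ is therefore continuous. So we can choose $r>0$ such that $|\Delta_t(x)|\le2g_\star\eta$ for $|x-z_0|\le r$ and $0<|t|\le r$, and such that $\|V'\|\sqrt{2r}\le2g_\star\eta$. For $f$ as in (B) we have $\int_0^1|f|\le\sqrt{2r}\,\|f\|_2$, whence
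$$|g^2(x,c+f)-g^2(x,c)|\le2g_\star\eta\,\big(|f(x)|+\|f\|_2\big).$$
Dividing by $g(x,c+f)+g(x,c)\ge2g_\star$ gives (\ref{flat}).
\end{proof}

The three counterexamples below correspond to three steps of Brua (2007). Lemma A.1 there checks the weak H\"older condition at one bandwidth only. In section 5.1 there, the reference law depends on $u$ through $g$, but its expectation is taken outside the integral over $u$. Lemma A.2 there uses the continuity of $g(\cdot,0)$ at $z_0$, which was not assumed.

\begin{lemma}\label{counter}
In each of the following cases {\rm(A1)--(A3)} hold, and yet
$$\liminf_{n\to\infty}\inf_{\tilde S}\cR(\tilde S)<\frac{\EM|\xi|}{\sqrt2}=\frac1{\sqrt\pi}.$$
\begin{itemize}
\item[\rm(i)] $g\equiv1$, $\delta\le1/30$, and the risk is taken over $\cUall$. Here {\rm(B)} holds.
\item[\rm(ii)] $g^2(x,S)=2+\cos(2\pi x-S(z_0))$ and $\delta$ is arbitrary. Here every $g(\cdot,c)$ is continuous.
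\item[\rm(iii)] $\delta\le1/10$, $g^2(j/\ell,S)=1+(-1)^j/2$ whenever $\ell$ is prime, $\ell z_0\notin\mathbb Z$ and $j\in\{1,\dots,\ell-1\}$, and $g=1$ at all other points. Here (\ref{flat}) holds.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Average the $y_k$ over $|x_k-z_0|\le4h$. This window contains $(8+o(1))\varphi_n^2$ points. Inequality (\ref{riemann}) holds with $4h$ in place of $h$, and $|\Omega_{4h}(S)|\le16\delta/\varphi_n$ on $\cUall$. The risk is therefore at most $8\delta+1/(2\sqrt\pi)+o(1)$, and $8/30<1/(2\sqrt\pi)$. By the argument of section \ref{lastproof}, the same bound holds for unknown noise.

(ii) This $g$ takes values in $[1;\sqrt3]$ and is a smooth function of $(x,S(z_0))$ with bounded derivatives, which gives (A1)--(A3). We read $\theta=S(z_0)$ from the variances, by the usual device of squared differences (see Brown and Levine, 2007). Put
$$Z=\frac1n\sum_{k=2}^n(y_k-y_{k-1})^2e^{2\pi ix_k}.$$
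All estimates below are uniform on $\cU$. The variables $(y_k-y_{k-1})^2$ have means $2g^2(x_k,S)+O(1/n)$ and bounded variances. Two of them are independent when their indices differ by more than $1$. Since $2\int_0^1g^2(x,S)e^{2\pi ix}dx=e^{i\theta}$, it follows that $\EM_S|Z-e^{i\theta}|^2=O(1/n)$.

Let $\tilde S=\hat S_n+\operatorname{Im}(Ze^{-i\hat S_n})$ and $d=\hat S_n-\theta$. Then
$$|\tilde S-\theta|\le|d-\sin d|+|Z-e^{i\theta}|\le d^2+|Z-e^{i\theta}|.$$
By (\ref{split}) and (\ref{bias}), $\EM_Sd^2=O(\varphi_n^{-2})$. Hence $\cR(\tilde S)=O(\varphi_n^{-1}+\varphi_nn^{-1/2})$, which tends to $0$.

(iii) This $g$ does not depend on $S$, so (A2), (A3) and (\ref{flat}) are immediate. Note that $g(z_0)=1$. The points $j/\ell$ belong to the design exactly when $\ell$ divides $n$. For each such prime the signs alternate, so these points contribute at most $1/2$ in absolute value to $\sum_{k\in W}(g^2(x_k)-1)$. As $n$ has at most $\log_2n$ prime divisors, (A1) follows.

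Now let $n$ be a large prime. Put $\lambda_k=1-(-1)^k/2$ and
$$\tilde S=\sum_{k\in W}\lambda_ky_k\Big/\sum_{k\in W}\lambda_k.$$
We have $\sum_{k\in W}\lambda_k=q_n+O(1)$ and $\lambda_kg^2(x_k)=3/4$ for $k\in W$. So the variance of $\tilde S$ is $(3/4+o(1))/q_n$. Pairing consecutive terms gives $\sum_{k\in W}(-1)^kD(x_k)=O(h/\delta)$. By (\ref{bias}), the bias of $\tilde S$ is then at most $(\delta/2+o(1))/\varphi_n$ in absolute value. Along the primes the risk is thus at most $\delta/2+\sqrt3/(2\sqrt\pi)+o(1)$, and $1/20+\sqrt3/(2\sqrt\pi)<0.54<1/\sqrt\pi$.
\end{proof}

\end{document}
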